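# THE LANDSCAPE OF ORDINAL EMBEDDING IN THE TRUE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordinal embedding asks for points in $\mathbb R^d$ that satisfy given distance comparisons. In practice this quadratic feasibility problem is solved by minimizing a non-convex hinge loss. We describe the bottom of that loss's landscape when the comparisons come from $n$ random points, with no extra dimensions, smoothing or regularization. If all triplets are observed, every stationary point with loss below $cn^{5/2}$ satisfies every comparison, and the exponent $5/2$ is sharp. Up to loss $cn^3$, every non-global stationary point can be improved by moving one item. We also prove that stochastic gradient descent reaches zero loss from a large initialization of constant relative accuracy, and that an initialization of unit scale needs at least $cn$ times as many updates. Analogous results hold for $n^{2d/(2d-1)+\varepsilon}$ randomly sampled triplets.

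**Index Terms:** Non-Convex Optimization, Ordinal Embedding, Quadratic Feasibility

## 1. INTRODUCTION

This paper studies when first order methods solve ordinal embedding [1, 2] exactly. We are given a set $T$ of $m$ constraints $t=(i,j,k)$, each saying that the *anchor* $i$ is closer to item $j$ than to item $k$. Put $u(a,b,b')=|a-b'|^2-|a-b|^2$. For $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$, write $u_t(X)=u(x_i,x_j,x_k)=X^TP_tX$ with $P_t$ symmetric. The problem is

$$\text{find } X \quad\text{subject to}\quad u_t(X)>0,\quad t\in T, \tag{1}$$

and the usual approach is to minimize

$$L(X)=\sum_{t\in T}\max\{0,\,1-u_t(X)\}. \tag{2}$$

Bower, Jain and Balzano [3] asked whether a first order method applied to (2) solves (1). They excluded non-global local minimizers for generic feasible trace 0 systems in two scalar unknowns. They also observed that stochastic gradient descent (SGD) finds exact embeddings of random planar points when the initialization is large. Larger experiments [4] confirm that non-convex methods work well. In the worst case, however, (1) is NP-hard (see [5]), and finding a local optimum of a weighted triplet loss is CLS-hard [6].

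Existing theory does not explain these observations. Uniqueness results [7, 8, 9] assume that an exact embedding is given. The estimators of [10, 11] use noisy answers with a known link function, and the local analysis of collaborative ranking in [12] uses the exact probabilities of the answers. The closest landscape results concern the squared stress, for which the distances themselves are known. That loss has non-global local minimizers in the true dimension and none after dimensions are added [13, 14, 15]. Moreover, (2) is non-smooth, so a benign population landscape need not give a benign empirical one [16].

We use the following model. Fix $d\ge2$ and $\varepsilon\in(0,1)$. Let $\mu$ be a probability measure with a continuous, positive density $f$ on a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior. Draw $Y=(y_1,\dots,y_n)$ independently from $\mu$. Each question $(i,\{j,k\})$ on three distinct items is asked independently with probability $p$ and answered according to $Y$. We assume

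$$\Delta:=pn^2\ \ge\ n^{1/(2d-1)+\varepsilon}.$$

Then $m\sim n\Delta/2$. In the plane this covers everything from $n^{4/3+\varepsilon}$ triplets to all of them.

**Our Contributions:** The following hold with probability tending to one (w.h.p.).

- At every scale, (2) has no non-global stationary point within a constant relative distance of the truth; see Theorem 8.
- Every non-global stationary point has loss at least $c\Delta\min\{\sqrt n,\Delta/\log n\}$. If its loss is at most $cm$, moving one item improves it; see Theorem 11. The first bound is sharp for complete data; see Theorem 12.
- SGD reaches zero loss from a large, roughly correct initialization, and the large scale provably matters; see Theorems 13 and 14. Such an initialization can be generated from the data; see Corollary 15.

To our knowledge, these are the first guarantees that minimizing (2) solves ordinal embedding exactly in the true dimension.

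**Remark:** We do not prove convergence from independently drawn initial points, which is how the experiments in [3] start. Our model includes truncated Gaussians but not untruncated ones, and the constants are not explicit. The proofs adapt Novikoff's perceptron argument [17], clean-up by expansion as in [18], landmarks as in [8], and path counting as in [19].

## 2. THEORY

Positive constants $c,C$ may change between occurrences and depend only on $d,\varepsilon,\mu$ and previously fixed constants. We always take $n$ large. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_\infty=\max_i|x_i|$. The partial gradients of $u$ are $2(b-b')$, $2(a-b)$ and $2(b'-a)$. In particular, $u$ is affine in the anchor. Also

$$u_t(X+E)=u_t(X)+\nabla u_t(X)\cdot E+u_t(E),\qquad |u_t(E)|\le4\max_{i\in t}|e_i|^2. \tag{3}$$

### 2.1. A Necessary Condition for Stationary Points

Call $X$ *stationary* if $\sum_t\lambda_tP_tX=0$ for weights $\lambda_t\in[0,1]$ that equal $1$ when $u_t(X)<1$ and $0$ when $u_t(X)>1$. By the subdifferential chain rule, every local minimizer of (2) is stationary.

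**Theorem 1.** *If $X$ is stationary and $L(X)>0$, then every feasible $Z$ satisfies*

$$\sum_t\lambda_tu_t(X-Z)=\sum_t\lambda_tu_t(Z)>0.$$

*Proof.* The symmetric matrix $P=\sum\lambda_tP_t$ annihilates $X$, so $(X-Z)^TP(X-Z)=Z^TPZ$. Some $\lambda_t$ equals $1$ because $L(X)>0$. □

Near the truth, we will find a $Z$ for which the left side is at most half the right side.

### 2.2. Random Constraints

Set

$$\beta=\varepsilon/8,\qquad \sigma=\beta/4,\qquad h_*=n^{\beta}/\Delta,\qquad s=n^{-\beta}/\Delta .$$

Since $d\ge2$, the squared distance from a fixed point to a random point has bounded density. Hence, for independent $a,b,b'\sim\mu$,

$$\mathbb P(|u|\le h\mid a,b),\quad \mathbb P(|u|\le h\mid a,b'),\quad \mathbb P(|u|\le h|b-b'|\mid b,b')\ \le\ Ch. \tag{4}$$

The *$h$-shell* is the set of triples with $h|b-b'|<u\le2h|b-b'|$. Let $T_h$ consist of the constraints whose true points lie in it.

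**Lemma 2.** *Let $h\in[h_*,1]$. Let $\phi:\Omega^3\to[-1,1]$ satisfy $\int|\phi|\,d\mu\le Ch$ in each variable, the other two being fixed. Let $\phi_1(a)$ and $\phi_2(a,b)$ be its averages over the omitted variables. Put $F_{ijk}=\xi_{ijk}\phi(y_i,y_j,y_k)$, where $\xi_{ijk}$ indicates that $(i,\{j,k\})$ was asked. With probability at least $1-1/n$:*

*(a) $|\sum_{j,k}F_{ijk}-\Delta\phi_1(y_i)|\le n^{-\sigma}\Delta h$ for all $i$;*

*(b) the matrix with entries $\sum_kF_{ijk}-\frac\Delta n\phi_2(y_i,y_j)$ has spectral norm at most $n^{-\sigma}\Delta h$.*

*The same holds with the three positions permuted.*

*Proof.* Let $M_{ij}=\sum_{k\ne i,j}(F_{ijk}-p\phi_2(y_i,y_j))$ for $i\ne j$, and $M_{ii}=0$. This differs from the matrix in (b) by $O(\Delta h/n)$ in norm.

Expand $\mathbb E\operatorname{tr}(MM^T)^\ell$ over closed walks. Each of the $2\ell$ factors in a term inherits one index and chooses two: its endpoint and its summation index. Call a factor *fresh* if both chosen indices are new. A term vanishes if some summation index occurs only once. In a non-zero term, every fresh factor therefore has an index that a later factor chooses again. That later factor is not fresh and serves at most two fresh ones. So at least $2\ell/3$ factors are not fresh.

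Bound each factor with no new index by $2$. Integrate the absolute values of the others from last to first, each over a new point and its own $\xi$. Each integral is at most $Cph$. After summing over new indices, a fresh factor contributes $C\Delta h$, and any other contributes at most $C(1+\Delta h/n)\le Cn^{-\beta}\Delta h$. Thus

$$\mathbb E\operatorname{tr}(MM^T)^\ell\le C_\ell\, n\,(n^{-\beta/3}\Delta h)^{2\ell}.$$

Markov's inequality with a large fixed $\ell$ gives (b).

For (a), condition on $y_i$ and expand the $2\ell$-th central moment. Each factor chooses $j$ and $k$, and a term vanishes if both indices of some factor occur nowhere else. The same count applies. □

For $i\neq j$, let $N_{ij}$ and $N^h_{ij}$ count the constraints of $T$ and $T_h$ that contain both items; the diagonals are zero. Let $D(X)$ count all triples, asked or not, with $u_t(Y)>0$ and $u_t(X)<1/2$.

**Lemma 3.** *There is $c_0>0$ such that w.h.p. the following hold for all dyadic $h\in[h_*,1]$.*

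*P1) Each item lies in at most $C\Delta$ constraints of $T$ and at most $C\Delta h$ of $T_h$. For every $r\ge n^{-\sigma}$, it lies in at most $C\Delta r$ constraints with $u_t(Y)\le r$.*

*P2) For non-negative vectors $\alpha,\alpha'$,*

$$\alpha^TN^h\alpha'\le C\Delta h\big(\|\alpha\|_1\|\alpha'\|_1/n+n^{-\sigma}\|\alpha\|\|\alpha'\|\big).$$

*The matrix $N$ satisfies the same bound with $h=1$.*

*P3) If $h\le c_0$, then for each item $i$ and unit vector $v$, at least $c\Delta h$ constraints $(i,j,k)\in T_h$ have $\langle y_j-y_k,v\rangle\le-c_0$. Also, at least $c\Delta$ constraints have the form $(j,i,k)$.*

*P4) $\sum_{t\in T}u_t(Y)^{-1/2}\le Cm$.*

*P5) Every $X$ has $pD(X)\le4L(X)+Cn\log n$. If half its points lie in a ball of radius $R$, then, with $C$ depending only on $d$,*

$$\frac{m}{1+R^2}\le C\big(L(X)+n\log n+\Delta\big). \tag{5}$$

*Proof.* P1 and P2 follow from (4) and Lemma 2. Apply it to the shell indicators and, with $h=1$, to the indicators of $\{u>0\}$ and of $\{0<u\le r\}$ for dyadic $r$. For P4, sum P1 dyadically over $u_t(Y)\ge n^{-\sigma}$. By (4), the remaining terms have expected sum $o(n\Delta)$.

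For P3, fix an open ball $U\subset\Omega$ of radius $4r_0$. For each $a\in\Omega$, it contains a ball of radius $r_0$ at distance at least $2r_0$ from $a$. In polar coordinates about $a$, the smaller ball contains the product of an interval and a spherical cap, both of size at least $c$. The function $\langle\cdot,v\rangle$ oscillates by at least $c$ on the cap. So there are two subcaps of size at least $c$ whose respective directions satisfy $\langle\omega-\omega',v\rangle\le-c$.

Take $b=a+r\omega$, with $r$ in the lower half of the interval, and $b'=a+r'\omega'$. As $r'$ grows from $r$ to $r+Ch$, the Lipschitz function $u/|b-b'|$ rises from $0$ past $2h$. Hence, for a small $c_0$ and all $h\le c_0$,

$$\mu^2\{(b,b')\in U^2:\ (a,b,b')\text{ is in the $h$-shell},\ \langle b-b',v\rangle\le-2c_0\}\ge ch. \tag{6}$$

Lemma 2(a) and a finite net of directions give the first claim of P3. For the second, take $y_j$ within $r_0$ of $y_i$ and $y_k$ at distance at least $2r_0$ from $y_i$, and apply Lemma 2(a) again.

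For P5, Warren's theorem [20] says that $M$ quadratics in $k\le M$ variables have at most $(CM/k)^k$ sign patterns. So the set counted by $D(X)$ takes at most $e^{Cn\log n}$ values. Given $Y$, a Chernoff bound shows that each such set with $pD\ge Cn\log n$ contains at least $pD/2$ asked triples. Each of these adds at least $1/2$ to $L$.

Finally, for each anchor in the ball of radius $R$, sort its squared distances to the other points of the ball into at most $8R^2+1$ half-open intervals of length $1/2$. Counting pairs in a common interval gives $D(X)\ge cn^3/(1+R^2)-n^2$. This proves (5). □

The next lemma shows that a small set of large errors cannot sustain itself. Put $J=\lceil1/\sigma\rceil$.

**Lemma 4.** *Assume P2. For every $\Lambda\ge1$ there is $\zeta>0$ with the following property. Let $\alpha_0\ge\dots\ge\alpha_J\ge0$ be vectors whose non-zero entries are at least $1/\Lambda$. If $\|\alpha_0\|^2\le\zeta n$ and $\alpha_{\ell+1}\le\Lambda N\alpha_\ell/\Delta$ entrywise for all $\ell$, then $\alpha_J=0$.*

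*Proof.* Since $\|\alpha_\ell\|_1\le\Lambda\|\alpha_\ell\|^2$, P2 gives

$$\|\alpha_{\ell+1}\|^2\le C\Lambda^3\zeta\|\alpha_{\ell+1}\|^2+C\Lambda n^{-\sigma}\|\alpha_{\ell+1}\|\|\alpha_\ell\|.$$

For small $\zeta$, this yields $\|\alpha_{\ell+1}\|\le C\Lambda n^{-\sigma}\|\alpha_\ell\|$. Hence $\|\alpha_J\|=O(n^{-1/2})<1/\Lambda$. □

The truth $Y$ can have too small a margin to be useful in Theorem 1, so we perturb it. Let $\rho_t$ be the diameter of the three true points of $t$.

**Lemma 5.** *W.h.p., $\rho_t\ge n^{4\beta}/\Delta$ for all $t\in T$, and there is $Z$ with $\|Z-Y\|_\infty\le s$ and*

$$u_t(Z)\ge c\,(u_t(Y)+s\rho_t),\qquad t\in T.$$

*In particular, $\gamma:=\min_tu_t(Z)\ge cn^\beta h_*^2$.*

*Proof.* The expected number of constraints of smaller diameter is at most $Cn\Delta(n^{4\beta}/\Delta)^{2d}\le Cn^{-(d-1)\varepsilon}$. So we may assume $\rho_t\ge n^{5\beta}s$ throughout.

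Call $t$ *tight* if $u_t(Y)\le s\rho_t$. We claim that the tight constraints form a hyperforest with components of bounded size.

If two tight constraints use the same three items, all three side lengths are within $2s$ of $\rho_t$. Given two of the points, the third then lies in two spherical shells of width $O(s)$ that cross at about $60^\circ$. The expected number of such pairs is $O(n^3p^2s^2)=o(1)$.

Otherwise, a shortest cycle has $\ell\ge2$ constraints on $2\ell$ items, and each constraint has a private item. By (4), the probability of tightness given the other two points $a,b$ is at most $g(a,b)=C\min\{1,s/|a-b|\}$. This kernel has Hilbert–Schmidt norm at most $Cs\sqrt{\log n}$ on $L^2(\mu)$, and $\operatorname{tr}g^\ell\le\|g\|_{HS}^\ell$. The expected number of these cycles is at most $\sum_{\ell\ge2}(C\Delta s\sqrt{\log n})^\ell=o(1)$.

Lastly, the expected number of trees with $K=\lceil2/\beta\rceil$ tight constraints is $O(n(\Delta s)^K)=o(1)$. This proves the claim.

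Order each component so that every constraint has at least two new items. By the triangle inequality, one of these has a partial gradient of length at least $\rho_t$. Moving that item at each step, we construct $V$ with $\nabla u_t(Y)\cdot V=\rho_t$ for all tight $t$. Each displacement is at most one plus twice an earlier one, so $\|V\|_\infty\le2^K$.

Put $Z=Y+2^{-K-5}sV$. The quadratic term in (3) is $O(s^2)=o(s\rho_t)$. Tight constraints therefore gain at least $cs\rho_t$. The others lose at most $s\rho_t/4\le u_t(Y)/4$. □

### 2.3. Near the Truth

An *infinitesimal similarity* is a field $v(a)=\lambda a+Aa+b$ with $\lambda\in\mathbb R$ and $A$ skew-symmetric. Let $\mathcal K\subset\mathbb R^{nd}$ consist of the restrictions of these fields to $z_1,\dots,z_n$. We first show that a bounded motion far from $\mathcal K$ decreases a fixed fraction of the constraints in every thin shell.

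**Lemma 6.** *For every $M$ there is $c_M>0$ such that w.h.p. the following holds. Let $h\in[h_*,c_M]$ be dyadic, $\|V\|_\infty\le M$ and $\operatorname{dist}(V,\mathcal K)\ge\sqrt n/2$. Then at least $c_Mn\Delta h$ constraints $t=(i,j,k)\in T_h$ satisfy $|y_j-y_k|\ge c_M$ and $\nabla u_t(Y)\cdot V\le-c_M$.*

*Proof.* Fix a dense sequence in the unit ball of $C(\Omega^3)$. W.h.p., Lemmas 3 and 5 hold, the empirical measure of $Y$ is within $o(1)$ of $\mu$ in a metric for weak convergence, and Lemma 2(b) holds for the first $\lfloor\log n\rfloor$ functions times each dyadic shell indicator. We argue deterministically on these events.

Suppose no $c_M$ works. Then there is a sequence of counterexamples with $n\to\infty$ and $c_M,h\to0$. Along a subsequence,

$$\tfrac1n\textstyle\sum_i V_i\,\delta_{y_i}\to v\mu,\qquad \tfrac1n\sum_iV_iV_i^T\delta_{y_i}\to(vv^T+\Sigma)\mu$$

weakly, where $v,\Sigma$ are bounded and $\Sigma\succeq0$.

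Let $\mathcal O$ be the set of triples of distinct interior points of $\Omega$. On $\mathcal O$, the restriction of $h^{-1}\mu^3$ to the $h$-shell converges to a measure $\nu$ on $\{u=0\}$. With $b=a+r\omega$ and $b'=a+r\omega'$,

$$d\nu=\tfrac12f(a)f(b)f(b')\,|b-b'|\,r^{2d-3}\,da\,dr\,d\omega\,d\omega'.$$

Write $[\,\cdot\,]=(n\Delta h)^{-1}\sum_{t\in T_h}(\cdot)$ and take $\phi\in C_c(\mathcal O)$. All three partial gradients of $u$ are non-zero on $\mathcal O$. By the coarea formula, the $\mu$-integral of $\phi/h$ over the shell in any one variable converges uniformly to a continuous kernel in the other two. Lemma 2(b) and uniform approximation therefore give

$$[\phi\,\alpha_i\alpha'_j]\to\int\phi\,\alpha(a)\alpha'(b)\,d\nu$$

for bounded weights on the items with weak limits $\alpha\mu$ and $\alpha'\mu$. The same holds for the other pairs of positions.

Put $w_t=\nabla u_t(Y)\cdot V$. Every term of $w_t$ and of $w_t^2$ involves $V$ at no more than two items. Hence

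$$[\phi w_t]\to\int\phi w\,d\nu,\qquad [\phi w_t^2]\to\int\phi\Big(w^2+\sum_{x\in\{a,b,b'\}}\nabla_xu^T\,\Sigma(x)\,\nabla_xu\Big)d\nu,$$

where $w=2\Gamma(a,b')-2\Gamma(a,b)$ and $\Gamma(a,b)=\langle a-b,v(a)-v(b)\rangle$.

Take $\phi\ge0$ symmetric in $b,b'$. The first limit is zero, because exchanging $b$ and $b'$ preserves $\nu$ and negates $w$. The choice of counterexamples and P1 give $[\phi\max\{0,-w_t\}]\to0$. So $[\phi|w_t|]\to0$, and the second limit is zero too. The vectors $b-b'$ span $\mathbb R^d$, so $\Sigma=0$ almost everywhere. Moreover,

$$\Gamma(a,a+r\omega)=\Gamma(a,a+r\omega')\qquad\nu\text{-almost everywhere.} \tag{7}$$

Relation (7) is linear in $v$ and translation invariant, so mollifications of $v$ satisfy it away from the boundary. For a smooth field,

$$\Gamma(a,a+r\omega)=r^2\int_0^1\omega^TDv(a+xr\omega)\,\omega\,dx.$$

Letting $r\to0$ shows that the symmetric part of $Dv(a)$ is $\lambda(a)I$. Comparing $\omega$ with $-\omega$ at the next order gives $\nabla\lambda=0$. A field with skew-symmetric derivative on a convex open set is affine. So each mollification is an infinitesimal similarity, and hence so is $v$.

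Finally, $\frac1n\sum|V_i-v(z_i)|^2\to\int\operatorname{tr}\Sigma\,d\mu=0$. This contradicts $\operatorname{dist}(V,\mathcal K)\ge\sqrt n/2$. □

The next lemma is the main estimate. Put $\theta_*=h_*\log n$.

**Lemma 7.** *There is $\delta\in(0,1)$ such that w.h.p. the following holds whenever $\|X-Y\|_\infty\le\delta$. Let $Z'$ be a similar copy of $Z$ nearest to $X$ in $\|\cdot\|$, and set*

$$E=X-Z',\qquad q=\|E\|^2/n,\qquad \theta_t=\max_{i\in t}|e_i|,\qquad W=\sum_{t:\,u_t(X)\le0}u_t(Z').$$

*(a) If $q\ge\theta_*^2$, then $W\ge cmq$.*

*(b) If $\lambda_t\in[0,1]$ and $\lambda_t=1$ whenever $u_t(X)\le0$, then $4\sum_t\lambda_t\theta_t^2\le\frac12\sum_t\lambda_tu_t(Z')$.*

*Proof.* We choose $\delta$ last; no other constant depends on it. We have $\|Z'-Z\|\le4\delta\sqrt n$, and the empirical covariance of $Z$ is bounded below. So the similarity taking $Z$ to $Z'$ is within $C\delta$ of the identity. After applying its inverse, we may assume $Z'=Z$ and $\|E\|_\infty\le C\delta$. Minimality gives $E\perp\mathcal K$.

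*Large errors.* Let $F(\theta)=\sum_{|e_i|>\theta}|e_i|^2$ and $\bar\theta=\max\{\sqrt q,\theta_*\}$. We claim that there are constants $\chi<1<M$ such that

$$W\ge c\Delta F(\theta)-C\Delta n^{-\sigma}F(\chi\theta)\qquad\text{for all }\theta\ge M\bar\theta. \tag{8}$$

Let $I=\{i:\theta<|e_i|\le2\theta\}$ and $I'=\{i:|e_i|>\chi\theta\}$. For $i\in I$, take the constraints supplied by P3 with $v=e_i/|e_i|$ and dyadic $h\in(\chi\theta/2,\chi\theta]$. Each has $u_t(Z)\ge ch$. If its other two items are outside $I'$, then for small $\chi$,

$$u_t(X)\le C\chi\theta+Cs-2c_0\theta<0.$$

By P2, the exceptions number at most $C\Delta h(|I||I'|/n+n^{-\sigma}|I'|)$, and $|I'|/n\le(\chi M)^{-2}$. For large $M$, the constraints anchored in $I$ thus contribute at least $c\Delta\theta^2|I|-C\Delta n^{-\sigma}\theta^2|I'|$ to $W$. Summing over $\theta,2\theta,4\theta,\dots$ proves (8).

*Proof of (a).* Here $\bar\theta=\sqrt q$. Fix $\tau>0$ small compared with $c_M$. If $F(M\bar\theta)\ge\tau nq$, then (8) proves (a), because $F\le nq$.

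Otherwise, obtain $V$ from $E/\bar\theta$ by setting to zero the vectors longer than $M$. Then $\operatorname{dist}(V,\mathcal K)\ge(1-\sqrt\tau)\sqrt n$, and at most $\tau n$ items were changed. Apply Lemma 6 with dyadic $h\in(\tau\bar\theta/2,\tau\bar\theta]$. By P1, at least $c_Mn\Delta h/2$ of the resulting constraints avoid the changed items. For small $\delta$, each of these satisfies

$$u_t(X)\le C\tau\bar\theta-c_M\bar\theta+4M^2\bar\theta^2+Cs<0,\qquad u_t(Z)\ge ch.$$

Hence $W\ge cn\Delta h^2\ge cmq$.

*Proof of (b).* Put $\theta_0=\sqrt\gamma/4$. We first show that $W\ge c\Delta F(\theta_0)$. This follows from (a) if $q\ge\theta_*^2$, so suppose $q<\theta_*^2$ and $F(\theta_0)>0$. Then $F(\theta_0)\ge\theta_0^2\ge n^{-4}$, while $F\le n$ everywhere. Consequently some $\theta=\chi^\ell\theta_0$ with $0\le\ell\le11/\sigma$ has $F(\chi\theta)\le n^{\sigma/2}F(\theta)$. By Lemma 5, this $\theta$ exceeds $M\theta_*$. Now (8) gives $W\ge c\Delta F(\theta)\ge c\Delta F(\theta_0)$.

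Let $B=\{t:16\theta_t^2>u_t(Z)\}$. Each $t\in B$ has $\theta_t>\theta_0$ and $u_t(Y)\le C\delta^2$. Charge $t$ to an item attaining $\theta_t$. By P1, for small $\delta$,

$$4\sum_{t\in B}\theta_t^2\le C\delta^2\Delta F(\theta_0)\le W/4 .$$

Outside $B$ we have $4\theta_t^2\le u_t(Z)/4$. Since $W\le\sum\lambda_tu_t(Z)$, (b) follows. □

**Theorem 8 (A Basin of Constant Radius).** *W.h.p., if $X$ is stationary and $\|SX-Y\|_\infty\le\delta$ for some similarity $S$, then $L(X)=0$.*

*Proof.* Apply Lemma 7(b) to $SX$ with the stationarity weights of $X$, and map $Z'$ back to $Z''=S^{-1}Z'$. A similarity multiplies every $u_t$ by the same positive number. So (3) gives $\sum\lambda_tu_t(X-Z'')\le\frac12\sum\lambda_tu_t(Z'')$. By Theorem 1, $L(X)=0$. □

### 2.4. Configurations of Small Loss

We now replace closeness to the unknown truth by a condition on the loss. A *$\zeta$-alignment* of $X$ is a similarity $S$ of ratio $1/R$ such that $R^{-2}\le\zeta$ and $|Sx_i-y_i|<\zeta$ for all but at most $\zeta n$ items.

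**Lemma 9.** *For every $\zeta\in(0,1/2)$ there is $c_\zeta>0$ such that w.h.p. every $X$ with $L(X)\le c_\zeta m$ has a $\zeta$-alignment.*

*Proof.* Let $b_1,b_2,\dots$ be dense in the ball $U$ of (6), with no ties among distances. We use Arias-Castro's theorem [8, Theorem 2]: if uniformly bounded maps $\varphi_K:\{b_1,\dots,b_K\}\to\mathbb R^d$ preserve all triplet comparisons, then $\max_{l\le K}|\varphi_K(b_l)-S_Kb_l|\to0$ for some similarities $S_K$. If the images are normalized to diameter one, the ratios of the $S_K$ are eventually bounded below.

Thus, given $\tau>0$, there is $K$ with two properties. The points $b_1,\dots,b_K$ are $\tau$-dense in $U$, and every $K$-tuple with the same comparisons is carried within $\tau$ of them by a similarity. Choose disjoint neighborhoods of the $b_l$, of radius at most $\tau$, on which these comparisons do not change. W.h.p. each contains at least $cn$ true points.

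Pick one random landmark item from each neighborhood. Call $i$ *bad* if it is a landmark, or if $D(X)$ counts some triple drawn from $i$ and the landmarks. The expected number of bad items is at most $K+CD(X)/n^2$. By P5, this is less than $\zeta n$ when $c_\zeta$ is small. Fix such a choice of landmarks. Their comparisons are correct in $X$, so a similarity $S$ carries them within $\tau$ of the $b_l$.

Suppose $i$ is not bad and $r=|Sx_i-y_i|\ge\zeta$. Apply (6) with $a=y_i$, $v=(Sx_i-y_i)/r$ and $h$ a small multiple of $\zeta$. It gives $b,b'\in U$ with $u(y_i,b,b')\ge c\zeta$ and $u(Sx_i,b,b')\le-cr$, where $c$ does not depend on $\tau$. Replacing $b,b'$ by nearby landmarks changes these values by at most $C\tau(1+r)$. For $\tau\ll\zeta$ this makes $i$ bad, a contradiction.

Finally, half the points of $X$ lie in a ball of radius $CR$. So (5) gives $R^{-2}\le\zeta$ once $c_\zeta$ is small enough. □

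**Lemma 10.** *There is $\zeta>0$ such that w.h.p. the following holds. If $X$ has a $\zeta$-alignment $S$ of ratio $1/R$ with $\|SX-Y\|_\infty>\delta$, then moving one item lowers $L$ by at least $c\Delta R^2$.*

*Proof.* Replace $X$ by $SX$, so that the loss becomes $R^2\sum_t\max\{0,R^{-2}-u_t\}$. We omit the outer factor $R^2$. Put $r_i=|x_i-y_i|$ and $\delta_\ell=\chi^{J-\ell}\delta$, where $\chi$ is a new small constant, and take $\zeta\le\chi\delta_0$.

Consider moving an item with $r=r_i>\delta_0$ to $y_i$. Call a constraint through $i$ *spoiled* if it contains another item $j$ with $r_j>\chi r$.

Before the move, P3 supplies a family of constraints whose total loss is at least $c\Delta r^2$ if none is spoiled. Indeed, fix a large constant $C_0$.

- If $r\le C_0$, take $v=(x_i-y_i)/r$ and $h$ comparable to a small multiple of $r$. This gives $c\Delta r$ constraints anchored at $i$, and the unspoiled ones have $u_t\le-c_0r$.
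- If $r>C_0$, take the $c\Delta$ constraints $(j,i,k)$. The unspoiled ones have $u_t\le-r^2/2$.

The constant $c$ does not depend on $\chi$.

After the move, an unspoiled constraint has loss at most $\max\{0,x-u_t(Y)\}$, where $x=C(\chi r+\chi^2r^2)$. By P1 these losses sum to at most $C\Delta x\min\{x,1\}\le C\chi^2\Delta r^2$. Fix $\chi$ so that this is at most half of $c\Delta r^2$.

For a spoiled constraint with other items $j,k$, both its change in loss and its share of the family above are at most $Cr(1+r+r_j+r_k)$. This is at most $C'r\max\{r_j,r_k\}$, where $C'$ depends on $\chi$ and $\delta_0$. The move therefore gains at least

$$2c_1\Delta r_i^2-2C'r_i\sum_{j:\,r_j>\chi r_i}N_{ij}r_j$$

for some constant $c_1>0$.

Suppose no item with $r_i>\delta_0$ gains $c_1\Delta r_i^2$. Then the vectors $\alpha_\ell=(r_i\mathbf 1\{r_i>\delta_\ell\})_i$ satisfy $\alpha_{\ell+1}\le\Lambda N\alpha_\ell/\Delta$, with $\Lambda\ge1/\delta_0$ independent of $\zeta$. Their supports have size at most $\zeta n$, so for small $\zeta$, P2 gives

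$$\|\alpha_1\|\le C\Lambda(\zeta+n^{-\sigma})\|\alpha_0\|\le\|\alpha_0\|/2.$$

Also $\|\alpha_0\|\le\|\alpha_1\|+\sqrt{\zeta n}$, so $\|\alpha_0\|^2\le4\zeta n$. Lemma 4 now gives $\alpha_J=0$, contrary to $\max_ir_i>\delta$. □

**Theorem 11 (The Landscape Gap).** *W.h.p., every stationary point $X$ of (2) with $L(X)>0$ has the following two properties.*

*(a) Either $L(X)>cm$, or $L$ can be lowered by moving a single item.*

*(b) $L(X)\ge c\Delta\min\{\sqrt n,\Delta/\log n\}$. In particular, $L(X)\ge cn^{5/2}$ when all triplets are observed.*

*Proof.* Take $\zeta$ from Lemma 10. Both claims hold if $L(X)>c_\zeta m$. Otherwise Lemma 9 gives a $\zeta$-alignment $S$, and Theorem 8 gives $\|SX-Y\|_\infty>\delta$. Lemma 10 then proves (a) and shows that $L(X)\ge c\Delta R^2\ge c\Delta$.

By (5), $m/R^2\le C(L(X)+n\log n)$. Multiplying the two bounds gives $cn\Delta^2\le L(X)(L(X)+n\log n)$, which proves (b). □

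### 2.5. Sharpness

The exponent $5/2$ cannot be raised, and the single-item alternative in Theorem 11(a) cannot be removed. The obstruction is a reflected point, as in the examples for the squared stress in [13].

**Theorem 12.** *For $d=2$ and $p=1$, there is a measure $\mu$ in our model for which, w.h.p., (2) has a local minimizer with $0<L\le Cn^{5/2}$.*

*Proof.* Let $\Omega=[-1,1]\times[0,3]$ and let $\tau$ be small. Choose $\mu$ with uniform first coordinate, density at most $C/\tau$, and mass at least $1-\tau^2$ in the strip $[-1,1]\times[0,\tau]$. In this proof $c,C$ do not depend on $\tau$. W.h.p. some item, which we call $1$, lies within $0.1$ of $(0,3)$. Let $Y'$ be $Y$ with this item reflected in the horizontal axis.

*A configuration of small loss.* Consider the constraints joining item $1$ to two items of the strip. Those not anchored at $1$ remain satisfied. Those anchored at $1$ change by at most $12\tau$, and only a fraction $C\sqrt\tau$ of them have $u_t(Y)\le12\tau$. At most $C\tau^2n^2$ further constraints contain item $1$. These counts hold w.h.p. by Lemma 2(a), so the total violation of $Y'$ is at most $C\tau^{3/2}n^2$.

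Take $R_0^2=\tau^{-5/4}\sqrt n$. A Chernoff bound over $k$, for each $i,j$, shows that at most $Cn^3/(\tau R_0^2)$ constraints have $u_t(Y)\le R_0^{-2}$. Hence

$$L(R_0Y')\le C\big(n^3/(\tau R_0^2)+n^2+\tau^{3/2}n^2R_0^2\big)\le C\tau^{1/4}n^{5/2}.$$

*A barrier.* Fix a small absolute constant $b$, with $\zeta\ll\tau\ll b$. Let $S$ be a $\zeta$-alignment of $X$, put $w=Sx_1$, and suppose $|w_2|\le b(1+|w|)$. We use items that are placed within $\zeta$ of their true points.

- If $|w_1|\ge1/2$, take $y_j$ within $b$ of $(0,0)$ and $y_k$ within $b$ of $(0.6\operatorname{sign}w_1,0)$. Then $(1,j,k)\in T$.
- If $|w_1|<1/2$, take $y_j$ within $b$ of $(w_1,0)$ and $y_k$ within $b$ of $(1,0)$. Then $(j,k,1)\in T$.

Either case gives $cn^2$ constraints with $u_t(SX)\le-1/5$, so $L(X)\ge cn^2R^2$. Together with (5), this gives $L(X)>c_2n^{5/2}$ for an absolute constant $c_2>0$.

*A local minimizer.* Choose $\tau$ so that $L(R_0Y')<c_2n^{5/2}$. Let $\mathcal C$ be the connected component of $\{L\le c_2n^{5/2}\}$ containing $R_0Y'$. Every $X\in\mathcal C$ has a $\zeta$-alignment by Lemma 9, and each such alignment has $|w_2|>b(1+|w|)$.

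Two alignments nearly agree on most items, so they differ by a similarity within $O_\tau(\zeta)$ of the identity. For small $\zeta$ they give $w_2$ the same sign. An alignment of $X$ also aligns all nearby configurations. The sign of $w_2$ is thus locally constant, and hence negative throughout $\mathcal C$.

By Lemma 10, $L$ is positive and $R$ is bounded on $\mathcal C$. By P3, every item $i$ lies in a constraint $(j,i,k)$ with $j$ and $k$ well placed, so the diameter of $X$ is bounded as well. Thus $\mathcal C$ is compact modulo translations. A minimizer of $L$ on $\mathcal C$ has loss below $c_2n^{5/2}$, so it is interior to $\mathcal C$ and is a local minimizer of (2). □

## 3. STOCHASTIC GRADIENT DESCENT

SGD with step size $\eta$ repeatedly draws $t\in T$ uniformly. If $u_t(X)<1$, it makes the *update* $X\leftarrow X+\eta\nabla u_t(X)$. While $L(X)>0$, an update takes at most $m$ draws on average.

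### 3.1. Convergence from a Large Initialization

**Theorem 13.** *There is $\delta'>0$ such that w.h.p. the following holds. Let $0<\eta\le n^{-\varepsilon}/\Delta$. Suppose $\|SX^0-Y\|_\infty\le\delta'$ for a similarity $S$ of ratio $1/R$ with $R\ge\Delta$. Then, with probability at least $0.99$, SGD started at $X^0$ reaches $L=0$ within $n/\eta$ updates.*

*Proof.* Apply $S$ to all iterates. Each update then uses a uniform element of $A=\{t:u_t(X)<R^{-2}\}$, and $R^{-2}=o(\gamma)$. Put $\delta_\ell=\chi^{J-\ell}\min\{\delta,\chi\}$ for a new small constant $\chi$. Let $k_*$ be the number of updates until either $A=\varnothing$ or $\|X-Y\|_\infty>\delta_J$.

*Progress.* Before time $k_*$, use the notation of Lemma 7 and put $W_A=\sum_Au_t(Z')\ge W$. By (3) and Lemma 7(b),

$$\sum_A\nabla u_t(X)\cdot(Z'-X)=\sum_A\big(u_t(Z')-u_t(X)-u_t(E)\big)\ge W_A/4.$$

By Lemmas 5 and 7(b),

$$\sum_A\|\nabla u_t(X)\|^2\le C\sum_A(\rho_t^2+\theta_t^2)\le CW_A/s.$$

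Since $\eta=o(s)$, an update decreases $q$ by at least $\eta W_A/(4n|A|)$ in conditional expectation.

Always $|A|\le CW_A/\gamma$. If $q\ge\theta_*^2$, then Hölder's inequality, P4 and Lemma 7(a) also give

$$|A|\le CW_A^{1/3}m^{2/3}\le CW_A\,q^{-2/3}.$$

So the increasing concave function $\psi(q)=q^{1/3}+\min\{q,\theta_*^2\}/\gamma$ has right derivative at least $c|A|/W_A$. Each update therefore decreases $\psi(q)$ by at least $c\eta/n$ in conditional expectation. Since $\theta_*^2=o(\gamma)$, optional stopping gives

$$\mathbb Ek_*\le C\big(\delta'^{\,2/3}+o(1)\big)\,n/\eta. \tag{9}$$

*Confinement.* Let $r_i=|x_i-y_i|$. Consider a time before $k_*$ at which $r=r_i\in[\delta_{\ell+1}/2,\delta_{\ell+1}]$. Call a constraint through $i$ *spoiled* if it contains another item $j$ with $r_j>\delta_\ell$. Suppose that fewer than $\delta_0\Delta$ constraints are spoiled.

Put $v=(x_i-y_i)/r$ and $g_t=\langle\nabla_{x_i}u_t(X),v\rangle$. Since $\delta_\ell\le2\chi r$ and $r\le\chi$, an unspoiled constraint satisfies

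$$u_t(X)=u_t(Y)+rg_t+O(\chi r).$$

If it belongs to $A$ and has $g_t>0$, then $u_t(Y)\le C\chi r$. By P1, these constraints and the spoiled ones together number at most $C\chi r\Delta$, and each has $|g_t|\le C$.

On the other hand, apply P3 with $h$ comparable to a small multiple of $r$, chosen independently of $\chi$. It gives $cr\Delta$ constraints, and the unspoiled ones lie in $A$ and have $g_t\le-c_0$. For small $\chi$, therefore,

$$\sum_{t\in A,\ t\ni i}g_t\le-c\Delta r.$$

An update through $i$ increases $r_i$ by at most $\eta g_t+C\eta^2/\delta_0$, and at most $C\Delta$ constraints contain $i$. So, for a small constant $b>0$, the process $\exp(br_i/\eta)$ is a supermartingale while our two suppositions hold. From any given entry time, the probability that $r_i$ crosses $[\delta_{\ell+1}/2,\delta_{\ell+1}]$ upward under them is at most $e^{-c/\eta}$. A union bound over items, levels and $n/\eta$ entry times excludes all such crossings with probability $1-o(1)$.

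Fix a small $\zeta>0$ and take $\delta'<\delta_0/2$. Let $I_\ell$ contain the items whose error exceeds $\delta_\ell$ at some time up to $\min\{k_*,\zeta n/\eta\}$. Each update moves three items by at most $C\eta$, so $|I_0|\le C\zeta n/\delta_0$. By the preceding paragraph, every $i\in I_{\ell+1}$ has $(N\mathbf 1_{I_\ell})_i\ge\delta_0\Delta$. For small $\zeta$, Lemma 4 gives $I_J=\varnothing$.

Finally, by (9) we can choose $\delta'$ so that $k_*<\zeta n/\eta$ with probability at least $0.995$. When also $I_J=\varnothing$, the process must have stopped with $A=\varnothing$. □

### 3.2. Importance of the Scale

**Theorem 14.** *W.h.p. the following holds. If $\eta\le n^{-2}$ and $\|X^0\|^2=O(n)$, every run of SGD needs at least $c\,(n/\eta)\min\{n,\Delta/\log n\}$ updates to reach $L=0$.*

For complete data, this covers every step size allowed in Theorem 13. Enlarging the same roughly correct initialization then saves a factor of at least $cn$.

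*Proof.* Half the points of $X$ lie in the ball of radius $\sqrt{2/n}\,\|X\|$ about the origin. So by (5), $L(X)=0$ forces $\|X\|^2\ge cn\min\{n,\Delta/\log n\}$.

At an update, $X\cdot\nabla u_t(X)=2u_t(X)<2$. The new squared norm is thus at most $(1+C\eta^2)\|X\|^2+4\eta$. After $k\le n^2/\eta$ updates, it is at most $C(n+\eta k)$. Comparing the two bounds proves the claim. □

### 3.3. Finding an Initialization

**Corollary 15.** *There is a random initialization, computed from $T$ and $p$, from which w.h.p. SGD succeeds with probability at least $c$. With restarts, it solves (1) in $\mathbb R^d$ using an expected $O(m^2n^{\varepsilon-1})$ real arithmetic operations.*

*Proof.* We split the items into a bounded number of groups of small diameter, then give each group a random position.

Let $G(a,b)=\mu(B(a,|a-b|))$. This kernel is continuous on $\Omega^2$ and vanishes only when $a=b$. Let $Q$ be the continuous kernel of $(GG^*)^d$ on $L^2(\mu)$. Suppose $Q(a,\cdot)=Q(a',\cdot)$, and put $g=G(a,\cdot)-G(a',\cdot)$. Then $\langle g,(G^*G)^{d-1}g\rangle=0$, so the continuous function $Gg$ vanishes. Hence $\|g\|^2=Gg(a)-Gg(a')=0$, and $a=a'$.

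By compactness, there is $\tau>0$ such that, for every $\tau$-dense set $\{b_l\}\subset\Omega$,

$$\max_l|Q(a,b_l)-Q(a',b_l)|\le2\tau\quad\Longrightarrow\quad|a-a'|\le\delta'/2. \tag{10}$$

To estimate $Q$, thin $T$ into $2d$ independent samples of rate $p/(2d)$. Let $(H_l)_{ij}$ be $2d/\Delta$ times the number of constraints $(i,k,j)$ in sample $l$. Given $Y$, these matrices have a common mean $\bar H$ with entries in $[0,1/n]$. By Hoeffding's inequality, w.h.p. $n\bar H_{ij}=G(y_i,y_j)+o(1)$ uniformly. We claim that w.h.p., uniformly in $i,j$,

$$\hat Q_{ij}:=n\,(H_{2d}H_{2d-1}^T\cdots H_2H_1^T)_{ij}=Q(y_i,y_j)+o(1).$$

For fixed non-negative $\alpha,v$, the quantity $\alpha^TH_lv$ is a sum of independent non-negative terms, each at most $2d\|\alpha\|_\infty\|v\|_\infty/\Delta$. Let $v_l$ be the $j$-th basis vector multiplied by the $l$ rightmost factors. Bernstein's inequality gives, inductively,

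$$\|v_l\|_1\le2^l,\qquad \|v_l\|_\infty\le C\big(1/n+(\log n/\Delta)^l\big).$$

In particular $\|v_{2d-1}\|_\infty\le C/n$.

Now replace the factors by their means, starting from the left. At each step the sum concerned has mean $O(1/n)$ and terms $O(1/(n\Delta))$, so Bernstein's inequality bounds the error by $o(1/n)$. Finally, $n((\bar H\bar H^T)^d)_{ij}=Q(y_i,y_j)+o(1)$, by uniform continuity of $G$ and convergence of the empirical measure. This proves the claim.

Choose a sufficiently large constant number $K$ of random landmarks $j_1,\dots,j_K$. They are $\tau$-dense with probability at least $1/2$. Compute the vectors $(\hat Q_{ij_l})_{l\le K}$ in $O(m)$ operations, and group the items using a grid of side $\tau$. There are $O(1)$ groups, and by (10) each has true diameter at most $\delta'/2$.

Draw one $\mathcal N(0,\Delta^2I)$ vector per group and assign it to every member. With probability at least $c$, the result satisfies $\|X^0/\Delta-Y\|_\infty\le\delta'$, and Theorem 13 applies. Take $\eta=n^{-\varepsilon}/\Delta$ and restart after $n/\eta$ updates. By P1, maintaining the list of constraints with $u_t<1$ costs $O(\Delta)$ operations per update. This gives the stated bound. □

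## 4. REFERENCES

[1] R. N. Shepard, "The analysis of proximities: multidimensional scaling with an unknown distance function. I," *Psychometrika*, vol. 27, pp. 125–140, 1962.

[2] J. B. Kruskal, "Nonmetric multidimensional scaling: a numerical method," *Psychometrika*, vol. 29, pp. 115–129, 1964.

[3] A. Bower, L. Jain, and L. Balzano, "The landscape of non-convex quadratic feasibility," in *ICASSP*, 2018.

[4] L. C. Vankadara, S. Haghiri, M. Lohaus, F. Ul Wahab, and U. von Luxburg, "Insights into ordinal embedding algorithms: a systematic evaluation," arXiv:1912.01666.

[5] D. Arvanitakis, V. Chatziafratis, and Y. Luo, "Provable accuracy collapse in embedding-based representations under dimensionality mismatch," in *ICML*, 2026.

[6] J. Yan, Y. Luo, V. Chatziafratis, I. Panageas, P. Shahkar, and S. Stavroulakis, "The complexity of finding local optima in contrastive learning," in *NeurIPS*, 2025.

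[7] M. Kleindessner and U. von Luxburg, "Uniqueness of ordinal embedding," in *COLT*, 2014.

[8] E. Arias-Castro, "Some theory for ordinal embedding," *Bernoulli*, vol. 23, pp. 1663–1693, 2017. Numbering follows arXiv:1501.02861.

[9] J. S. Ellenberg and L. Jain, "Convergence rates for ordinal embedding," arXiv:1904.12994.

[10] L. Jain, K. Jamieson, and R. Nowak, "Finite sample prediction and recovery bounds for ordinal embedding," in *NeurIPS*, 2016.

[11] N. Ghosh, Y. Chen, and Y. Yue, "Landmark ordinal embedding," in *NeurIPS*, 2019.

[12] S. Sankagiri et al., "Recommendations with sparse comparison data: provably fast convergence for nonconvex matrix factorization," arXiv:2502.20033.

[13] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662.

[14] C. Criscitiello, "Doubling the dimension yields a benign landscape for the squared-stress," arXiv:2608.16799.

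[15] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531.

[16] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384.

[17] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.

[18] N. Alon and N. Kahale, "A spectral technique for coloring random 3-colorable graphs," *SIAM Journal on Computing*, vol. 26, pp. 1733–1748, 1997.

[19] C. Borgs, J. Chayes, C. E. Lee, and D. Shah, "Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation," in *NeurIPS*, 2017.

[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, pp. 167–178, 1968.
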